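# Pair Auctions Have Nearly the Most Outcomes of Any Manageable Combinatorial Auction, Assuming Satisfiability Needs Large Circuits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Winner determination in a combinatorial auction can be made easy by restricting the ways in which the assets may be divided. We ask how many divisions can survive such a restriction. When bids are confined to single assets and pairs, $n$ assets can be divided in $n^{n/2+o(n)}$ ways, and a matching algorithm finds the best one. Assume that satisfiability needs superpolynomial circuits at all large input lengths. We prove that no auction with exact polynomial-time winner determination has more than $\exp(n^{0.99})$ times as many outcomes as this pair auction. Under the same assumption, such an auction has at most $n^{K+o(n)}$ outcomes with at most $K$ multi-asset winning combinations, and this is tight for every $K\le n/2$. The bounds are asymptotic. They allow combinations of any size and arbitrary fixed constraints on which combinations may win together.

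## 1 Introduction

A seller of related assets, such as spectrum licences, would like the bids to decide how the assets are grouped. The seller must also be able to compute the winners. Rothkopf, Pekeč and Harstad [16] showed how to reconcile these aims by permitting bids on selected combinations only. Their manageable structures include nested families, intervals, and the family of all combinations of at most two assets. We call the last of these the pair auction. They also showed that admitting all triples makes the problem NP-hard.

This leaves room for much richer designs. Some carefully chosen family of triples, or of far larger combinations, might be manageable and still leave the market almost all of its freedom. To compare designs, we count their outcomes, that is, the collections of combinations that can win together. Nested families and intervals have $2^{O(n)}$ outcomes. The pair auction has $n^{n/2+o(n)}$, and the unrestricted auction has $n^{n-o(n)}$. Does any manageable auction lie well inside the last gap?

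If P = NP, the unrestricted auction is itself manageable, so a negative answer needs an assumption. Ours is that satisfiability needs superpolynomial circuits at all large input lengths. Under it, we prove that for large $n$ a manageable auction has at most $\exp(n^{0.99})$ times as many outcomes as the pair auction. Thus the count attained in [16] cannot be improved even by a factor $1.001^n$. Some slack is necessary, since a factor of about $\exp(h\sqrt n)$ can be gained for every constant $h$.

The same assumption gives a tight bound in terms of the number of winners. A manageable auction has at most $n^{K+o(n)}$ outcomes in which at most $K$ winning combinations contain more than one asset. So, apart from an overall factor $n^{o(n)}$, each such combination offers only as much choice as one edge of a matching, however many assets it contains.

After reviewing earlier work, we formulate the problem and count the outcomes of auctions based on pairs. We then show that an auction with too many outcomes contains a dense system of conflicting bids, and that every such system is hard to evaluate. The final bounds are Theorem 6.

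## 2 Additional Background - Restricted Auctions

Much of the work following [16] has identified further manageable structures. Tennenholtz [17] uses $b$-matchings. Conitzer, Derryberry and Sandholm [2] use item graphs of bounded treewidth, and Gottlob and Greco [7] use hypertree decompositions. The hardness results in this literature concern particular classes of bids. We know of no earlier upper bound on the number of outcomes of an arbitrary manageable auction.

Two other lines of work are close to ours. The first studies truthful mechanisms that optimize over a fixed range of allocations. Mossel, Papadimitriou, Schapira and Singer [13], Daniely, Schapira and Shahaf [3], and Qiu and Weinberg [15] show that a range with a good approximation guarantee contains a hard subproblem. Their tools are generalizations of the VC dimension. We borrow the plan of locating a hard substructure and supplying it to a circuit as advice. Our hypothesis is only that the range is large, and our substructure is a sparse pattern of conflicts rather than a shattered set of assets.

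The second line concerns local search. Deineko and Woeginger [4] asked how large a set of traveling salesman tours can be searched in polynomial time. Matching gives sets of roughly $(n/2)!$ tours (see Gutin [8]). For the asymmetric problem, Gutin and Yeo [9] proved an upper bound of $(n-k)!$ for every fixed $k$, unless NP $\subseteq$ P/poly. Our question is the auction counterpart of theirs, but our results make no claim about tours.

Several standard tools appear below. Identity (3) is the insertion–deletion identity for Gibbs distributions. Passing from a dense structure to an expanding one follows Komlós and Szemerédi [11]. The use of edge subdivisions for independent sets is due to Poljak [14], and the replacement of random choices by advice is due to Adleman [1].

## 3 Formulation of the Problem

Let $X$ be a set of $n$ assets, and write $[n]=\{1,\dots,n\}$. A **combination** is a nonempty subset of $X$. A **package** is a combination of at least two assets. An **outcome** is a collection of pairwise disjoint combinations. As in [16], assets may remain unsold, and an outcome does not record the bidders' names.

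A **rule** is a nonempty set $\mathcal R$ of outcomes. A family $\mathcal B$ of allowed combinations gives the rule consisting of all outcomes contained in $\mathcal B$. This is the model of [16]. We permit every other rule as well.

The bids are given as an explicit list. Let $w(B)$ be the highest bid on $B$, with $w(B)=0$ if there is none. The **optimal revenue** is
$$\max_{\mathcal C\in\mathcal R}\ \sum_{B\in\mathcal C}w(B).$$
A sequence of rules $(\mathcal R_n)$, one for each number of assets, is **manageable** if the optimal revenue can be computed in time polynomial in $n$ and the length of the list. Our hardness proof uses only bids of value 1, placed on combinations that occur in the rule.

Our assumption is the almost-everywhere form of NP $\not\subseteq$ P/poly.

**(H)** *For every polynomial $p$, there are only finitely many $m$ for which a circuit with at most $p(m)$ gates decides the satisfiability of all formulas of length at most $m$.*

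It is not used until Section 7.

## 4 Pair-Based Structures

The pair auction is manageable by weighted matching [16, Theorem 5]. To count its outcomes, let $P_c(n)$ be the number of ways to choose disjoint pairs in an $n$-set and give each remaining element one of $c$ colors. An unpaired asset is either sold alone or unsold, so the pair auction has $P(n):=P_2(n)$ outcomes.

**Observation 1** *For each fixed integer $c\ge1$,*
$$\ln P_c(n)=\tfrac12\ln n!+c\sqrt n+O(\ln n).$$
*Moreover, $P(n-j)\le (e/n)^{j/2}P(n)$ for $0\le j\le n$.*

**Proof:** Put $r_m=P_c(m)/P_c(m-1)$. Considering the last element gives $r_1=c$ and $r_m=c+(m-1)/r_{m-1}$. We claim that $\sqrt m\le r_m\le\sqrt m+c$. This holds for $m=1$. With $a=\sqrt{m-1}$, induction gives
$$c+a\ \ge\ r_m\ \ge\ c+\frac{a^2}{a+c}=a+\frac{c^2}{a+c}\ \ge\ a+\frac1{a+1}\ \ge\ \sqrt m .$$
Hence $r_mr_{m-1}=cr_{m-1}+m-1=m(1+c/\sqrt m+O(1/m))$. Summing logarithms over $m\le n$ proves the first statement. For the second,
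$$P(n)/P(n-j)\ge\sqrt{n!/(n-j)!}\ge (n!)^{j/(2n)}\ge(n/e)^{j/2}.\qquad ∎$$

Two examples set limits on what an upper bound can say.

**Example A:** Fix $h$ assets, where $h$ is a constant. Allow all singletons, all pairs, and every combination containing a fixed asset. At most $h$ winning combinations are of the last kind. As in [16, Theorem 9], one can enumerate the bids on these and finish by matching, so the auction is manageable. Every other unpaired asset may be unsold, sold alone, or attached to one of the fixed assets. This gives at least
$$P_{h+2}(n-h)=P(n)\exp\big(h\sqrt n-O(\ln n)\big)$$
outcomes.

**Example B:** Let $b\ge2$ and $bK\le n$. Choose $K$ single assets and $K$ blocks of $b-1$ assets, all disjoint. Allow the union of any chosen asset with any block. Winner determination is an assignment problem. There are $K!\ge n^Ke^{-n}$ outcomes with $K$ packages, each of size $b$.

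## 5 Tagged Structures

A rule may forbid disjoint combinations from winning together for reasons we know nothing about. We therefore look for a collection of combinations in which every conflict has a visible cause.

A **tag** is an element of $X\times[n]$. A **ticket** is a pair $t=(B_t,\Gamma_t)$, where $B_t$ is a combination and $\Gamma_t\subseteq B_t\times[n]$ has at most three elements. The ticket is **open** if $|\Gamma_t|\le2$. Tickets that share a tag have overlapping combinations.

A set $D$ of tickets is a **menu** for $\mathcal R$ if the following holds: whenever some tickets of $D$ have pairwise disjoint tag sets, their combinations are distinct and belong to a common outcome of $\mathcal R$. Subsets of menus are menus. Every outcome of $\mathcal R$, with empty tag sets, is a menu. An **extension** of $D$ is a ticket $t\notin D$ such that $D+t:=D\cup\{t\}$ is a menu.

**Observation 2** *Let $D$ be a menu.*

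*(i) If a bid of 1 is placed on each combination occurring in $D$, the optimal revenue is the largest number of tickets of $D$ with pairwise disjoint tag sets.*

*(ii) Let $t_1,\dots,t_r$ be extensions of $D$ whose combinations contain an asset $x$, and let $g\in\{x\}\times[n]$. Put $t_i'=(B_{t_i},\Gamma_{t_i}\cup\{g\})$, and suppose each $t_i'$ has at most three tags. Then $D\cup\{t_1',\dots,t_r'\}$ is a menu.*

**Proof:** (i) Tickets with disjoint tag sets can win together by definition. Conversely, choose one ticket for each winning combination that has a bid. These combinations are disjoint, so the tickets share no tags.

(ii) A subfamily with disjoint tag sets contains at most one $t_i'$. If it contains one, replacing it by $t_i$ gives a subfamily of $D+t_i$ with disjoint tag sets and the same combinations. ∎

Part (ii) is what lets us handle an arbitrary rule. Combinations that can be added separately can be added together, provided they all conflict with each other.

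Call a nonempty menu **$d$-dense** if every ticket has three tags, no two tickets share more than one tag, and the menu has $v\le n$ tags and at least $dv$ tickets.

**Theorem 3** *Fix $0<\delta<1$ and let $n$ be sufficiently large in terms of $\delta$. Put $q=\lceil n^\delta\rceil$ and $A=\ln^3n$. Let $s\ge3$ and $k$ be integers with $ks\ge n/q$. Suppose that every outcome of a rule $\mathcal S$ consists of $k$ combinations with sizes in $[s,2s)$, and that*
$$|\mathcal S|\ge k^kq^{15ks}.$$
*Then $\mathcal S$ has a $q/(12A^4)$-dense menu.*

We will draw a random menu from a distribution that rewards each use of a tag but charges heavily for each distinct tag. If many tickets remained open, we could add $q$ tickets on one new tag and gain far more than the charge. Hence almost all tickets have three tags, although few tags are in use.

**Proof:** All estimates hold for large $n$, uniformly in $k$ and $s$. Clearly $ks\le n$. Also $k\ge q$. Indeed, an outcome covers at most $2ks$ assets, so $k<q$ would give
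$$|\mathcal S|\le\sum_{j\le2ks}\binom nj k^j\le q^{4ks}(1+k/q^2)^n\le q^{4ks}e^{n/q}\le q^{5ks}.$$
Only combinations with sizes in $[s,2s)$ occur in menus. The number of possible tickets is therefore at most $W:=n^{5s}$.

*Step 1: A random menu.* For distinct tickets $t,u$, put
$$\varphi(t,u)=\frac1k+\frac1q\,\mathbf 1\big[|\Gamma_t\cap\Gamma_u|\ge1\big]+\mathbf 1\big[|\Gamma_t\cap\Gamma_u|\ge2\big].$$
Let $\Phi(D)$ be the sum of $\varphi$ over the unordered pairs in $D$, and let $J(D)$ be the number of tags used in $D$. Put $\theta=q^{-s}$ and
$$\mu(D)=e^{-s\Phi(D)-sqJ(D)}\prod_{t\in D}\frac{\theta^{14-2|\Gamma_t|}}k .$$
Choose a menu $D$ with probability $\mu(D)/Z$, where $Z$ is the sum of $\mu$ over all menus. The untagged outcomes alone show that
$$Z\ge|\mathcal S|\,(\theta^{14}/k)^ke^{-ks/2}\ge e^{2ks}.$$

Define the **mass** of an extension $t$ of $D$ to be $\rho_D(t)=\mu(D+t)/\mu(D)$. Every mass is at most 1, and
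$$\rho_D(t)\le\theta^{10}/k\ \text{ if $t$ is open},\qquad \rho_D(t)\le e^{-qs}\ \text{ if $t$ has a tag unused in $D$}.\tag{1}$$
Suppose distinct extensions $t,u$ of $D$ share a tag. By Observation 2(ii), $u$ is an extension of $D+t$. Since $\varphi\le3$, and adding $t$ cannot increase the number of unused tags of $u$,
$$\rho_{D+t}(u)\ge e^{-3s}\rho_D(u).\tag{2}$$
Finally, for every function $F$,
$$\mathbb E\sum_{t\in D}F(D-t,t)=\mathbb E\sum_{t\text{ extension of }D}\rho_D(t)F(D,t).\tag{3}$$
Both sides are the sum of $\mu(D_0+t)F(D_0,t)/Z$ over all menus $D_0$ and their extensions $t$.

*Step 2: Most menus are regular.* Call $D$ **regular** if
$$|D|\ge k/A,\qquad\Phi(D)\le Ak,\qquad J(D)\le Ak/q.$$
The menus with $|D|<k/A$ contribute at most $(W+1)^{k/A}\le e^{ks}$ to $Z$. Any other irregular menu has $\mu(D)\le e^{-sAk/2}e^{-s\Phi(D)/2}$. A menu with $j$ tickets has $\Phi\ge j(j-1)/(2k)$, and
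$$\sum_{j\ge0}W^je^{-sj(j-1)/(4k)}\le\sum_{j\ge0}e^{-j}\exp\Big(6sj\ln n-\frac{sj^2}{4k}\Big)\le2e^{36ks\ln^2n}\le e^{sAk/2}.$$
So these other menus contribute at most 1. Thus $D$ is irregular with probability at most $2e^{-ks}\le2e^{-qs}$.

Let $d_D(g)$ be the number of tickets of $D$ carrying the tag $g$. A regular menu has $|D|(|D|-1)\le2Ak^2$, and at most $q\Phi(D)$ of its pairs share a tag. Hence
$$\sum_gd_D(g)^2\le3|D|+6q\Phi(D)\le7qAk.\tag{4}$$

*Step 3: Few menus are rich.* Call a regular menu **rich** if there is an asset $x$ with the following property: for every set $S$ of at most $2q$ tags, the open extensions $t$ with $x\in B_t$ and $\Gamma_t\cap S=\emptyset$ have total mass at least $\theta$.

Let $D$ be rich. Since $J(D)<n$, we can fix an unused tag $g\in\{x\}\times[n]$. Choose distinct open extensions $t_1,\dots,t_q$ of $D$ in turn. Each must contain $x$ in its combination and avoid $g$ and the tags of its predecessors. By (1), the choices at each turn have total mass at least $\theta-q\theta^{10}\ge\theta/2$.

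Add $g$ to each chosen ticket and insert them all. By Observation 2(ii), the result is a menu $D'$. Any two new tickets share only $g$, so their pairs contribute at most $\binom q2(2/q)\le q$ to $\Phi$. The tag $g$ adds 1 to $J$ and does not affect $\varphi$ between new and old tickets. Therefore
$$\mu(D')\ge\mu(D)\,\theta^{-2q}e^{-2qs}\prod_{i=1}^q\rho_D(t_i).$$
Given $D'$ and $g$, one recovers $D$ and the set $\{t_1,\dots,t_q\}$. So each $D'$ arises at most $n^2q!$ times. Summing over all rich menus and all choices gives
$$n^2q!\ \ge\ \Pr[D\text{ is rich}]\cdot\Big(\frac{q^s}{2e^{2s}}\Big)^q.$$
Since $s\ge3$, we have $2q\le q^{s/2}$. It follows that $\Pr[D\text{ is rich}]\le n^2(e^2/\sqrt q)^{qs}\le e^{-qs}$.

Call a menu **tame** if it is regular and not rich. The remaining menus have probability at most $3e^{-qs}$. They contribute at most 1 to the expectation of any quantity bounded by $3W^2$.

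*Step 4: Extensions of a tame menu.* Let $D$ be tame. For each asset $x$, fix a set $S_x$ of at most $2q$ tags such that the open extensions with $x\in B_t$ and $\Gamma_t\cap S_x=\emptyset$ have total mass less than $\theta$. For a tag $g$, put $T_g=\{x:g\in S_x\}$. Call $g$ **wide** if $|T_g|>sq^4$. Since $\sum_g|T_g|\le2qn\le2q^2ks$,
$$\text{there are at most }2k/q^2\text{ wide tags.}\tag{5}$$

Call an open extension $t$ **stray** if $B_t\not\subseteq\bigcup_{g\in\Gamma_t}T_g$. In particular, untagged extensions are stray. A stray extension has an asset $x\in B_t$ with $\Gamma_t\cap S_x=\emptyset$. Hence
$$\text{the stray extensions have total mass at most }n\theta\le k/q.\tag{6}$$
Here we used $n\le qks$ and $s\le q^{s-2}$.

Now fix a set $\Gamma$ of at most two tags, none of them wide. The extensions with tag set $\Gamma$ that are not stray have their combinations inside one set of at most $2sq^4$ assets. There are at most $(eq^4)^{2s}\le\theta^{-9}$ such combinations. By (1),
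$$\text{the nonstray extensions with tag set }\Gamma\text{ have total mass at most }\theta/k.\tag{7}$$

*Step 5: Few tickets are open.* Let $N$ be the expected number of open tickets in $D$. We claim that
$$N=O\big(k\sqrt{A/q}\big),\tag{8}$$
with a constant depending only on $\delta$. Additive constants can be absorbed because $k\ge q$.

*Case 1: $s\le14/\delta$.* By (3), $N$ is the expected total mass of the open extensions. Let $f_D(g)$ be the total mass of the open extensions carrying $g$. For tame $D$, divide the open extensions into four groups.

- The stray ones have mass at most $k/q$, by (6).
- Those with an unused tag have mass at most $We^{-qs}\le1$, by (1).
- The others without a wide tag have mass at most $(J(D)+1)^2\theta/k\le k/q$, by (7).
- Those with a wide tag have mass at most $\big(2kq^{-2}\sum_gf_D(g)^2\big)^{1/2}$, by (5) and the Cauchy–Schwarz inequality.

To bound the last group, note that for every menu, (2) gives
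$$f_D(g)^2\le f_D(g)+e^{3s}\sum_{t\ne u}\frac{\mu(D+t+u)}{\mu(D)},$$
where the sum is over ordered pairs of open extensions carrying $g$. Taking expectations and reindexing as in (3),
$$\mathbb E f_D(g)^2\le\mathbb E\,d_D(g)+e^{3s}\,\mathbb E\big[d_D(g)(d_D(g)-1)\big]\le e^{3s}\,\mathbb E\,d_D(g)^2.$$
By (4), $\mathbb E\sum_gf_D(g)^2\le e^{3s}(7qAk+1)$. In this case $e^{3s}$ is bounded in terms of $\delta$, so Jensen's inequality yields (8).

*Case 2: $s>14/\delta$.* Now $e^{3s}\theta\le q^{-s/2}\le n^{-7}$. By (3) and (6), the expected number of untagged tickets is at most $k/q+1$.

Let $h_D(\Gamma)$ be the total mass of the extensions of $D$ with tag set exactly $\Gamma$. Call an open ticket $t\in D$ **light** if $h_{D-t}(\Gamma_t)<n^{-5}$. There are at most $n^4$ sets of at most two tags. By (3), the expected number of light tickets is
$$\mathbb E\sum_{|\Gamma|\le2}h_D(\Gamma)\,\mathbf 1\big[h_D(\Gamma)<n^{-5}\big]\le1.$$

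Suppose $D$ is tame and $t\in D$ has one or two tags, none wide. Every other extension of $D-t$ with tag set $\Gamma_t$ shares a tag with $t$, and so is an extension of $D$. By (1), (2), (6) and (7),
$$h_{D-t}(\Gamma_t)\le\rho_{D-t}(t)+e^{3s}h_D(\Gamma_t)\le\theta+e^{3s}(n+1)\theta<n^{-5}.$$
Thus every open ticket of a tame menu is untagged, is light, or carries a wide tag. By (4), (5) and Cauchy–Schwarz, at most $k\sqrt{14A/q}$ tickets carry a wide tag. This proves (8).

*Step 6: A dense menu.* By (8) and Markov's inequality, the probability of having more than $k/(2A)$ open tickets tends to zero. Hence some regular menu contains $j\ge k/(2A)$ tickets with three tags.

Form a graph on these tickets by joining those that share at least two tags. It has at most $\Phi(D)\le Ak$ edges. By Turán's theorem, it has an independent set of size at least
$$\frac{j^2}{j+2Ak}\ge\frac k{12A^3}.$$
This set is a menu using at most $Ak/q\le n$ tags, so it is $q/(12A^4)$-dense. ∎

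## 6 Subdivided Structures

We next show that a dense menu contains hard instances. Its tag sets form a system of triples in which any two triples share at most one tag.

For a set $U$ of tags, let $\tau(U)$ be the number of triples inside $U$. Put $\gamma=1/\ln n$. Among the nonempty sets of tags used in the menu, choose $V$ to maximize $\tau(V)/|V|^{1+\gamma}$. From now on we keep only the triples inside $V$.

Consider the random walk on $V$ that chooses a uniform triple through its current tag and moves to one of the other two tags, each with probability $1/2$. Let $Q$ be its transition matrix. Put $\ell=\lceil\ln^4n\rceil$ and $L=4\ell$.

For a graph $G$, let $G^L$ be obtained by inserting $L$ new vertices into each edge. Inserting two vertices into an edge raises the independence number $\alpha$ by exactly one [14]. Therefore
$$\alpha(G^L)=\alpha(G)+|E(G)|L/2.\tag{9}$$
The following procedure tries to realize $G^L$ by triples.

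INPUT: A graph $G$ of maximum degree at most 3.

1. For each vertex of $G$, independently choose a uniform triple in uniformly random order. Call its tags **ports**. Assign the $i$th port to the $i$th edge at that vertex.
2. For each edge of $G$, independently sample a walk $z_0,\dots,z_L$, conditioned to run between its two ports.
3. For each step of each walk, take the unique triple $\{z_{i-1},z_i,z_i'\}$ containing it.
4. If all the ports, the interior tags $z_i$ and the tags $z_i'$ are distinct, output the triples from steps 1 and 3. Otherwise report failure.

On success, the intersection graph of the output triples is exactly $G^L$.

**Theorem 4** *Let $n$ be sufficiently large and let the menu be $d$-dense. If $G$ has $m$ vertices and $d\ge128m^2L^2$, then the procedure is well defined and succeeds with probability at least $1/2$.*

**Proof:** Put $d_0=\tau(V)/|V|$. Maximality gives $d_0\ge d/n^\gamma=d/e$, and
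$$\tau(U)\le d_0|U|\,(|U|/|V|)^\gamma\qquad(U\subseteq V).$$
Let $\sigma(U)=\tau(V)-\tau(V-U)$ be the number of triples meeting $U$. Applying the inequality to $V-U$ gives $\sigma(U)\ge d_0|U|$. In particular, each tag lies in at least $d_0$ triples.

Consequently, in one step of the walk, the destination equals any prescribed tag with probability at most $1/(2d_0)\le2/d$. The same is true of the third tag of the triple. The walk is reversible, with stationary distribution $\pi$ proportional to the number of triples through a tag. We have $n^{-2}\le\pi(z)\le2/d$, and each port has distribution $\pi$.

We now bound the mixing time. If $|U|\le|V|/2$, then $\tau(U)\le2^{-\gamma}\sigma(U)$. So at least $\gamma\sigma(U)/2$ triples meet both $U$ and $V-U$. In the graph underlying the walk, each such triple supplies two edges leaving $U$, while the degrees in $U$ sum to at most $6\sigma(U)$. Every cut has a side of size at most $|V|/2$, so the conductance is at least $\gamma/6$. Cheeger's inequality says that the spectral gap is at least half the square of the conductance [10, 12]. The second eigenvalue is therefore at most $1-\gamma^2/72$.

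Let $M$ be the tag–triple incidence matrix, and let $\Delta$ be the diagonal matrix of its row sums. Then $Q+\frac12I=(2\Delta)^{-1}MM^T$, so every eigenvalue of $Q$ is at least $-1/2$. For a reversible chain whose nontrivial eigenvalues have absolute value at most $\lambda$, one has $|Q^j(y,z)/\pi(z)-1|\le\lambda^j/\min\pi$ [12, Chapter 12]. Hence
$$\tfrac12\pi(z)\le Q^j(y,z)\le2\pi(z)\qquad\text{for all }j\ge\ell.\tag{10}$$
In particular, the conditioning in step 2 is possible.

Step 4 compares at most $4mL$ positions. We show that any two of them hold the same tag with probability at most $8/d$. Ports at the same vertex are distinct. Ports at different vertices are independent, and agree with probability at most $2/d$.

Otherwise, one position is a non-port position of some walk. Condition on all ports and all other walks. The two positions involve at most two steps of this walk. Since $L-2\ge3\ell$, there are $\ell$ consecutive steps, from $z_a$ to $z_{a+\ell}$, that include neither of these steps. By (10) and reversibility, the joint law of
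$$(z_0,\dots,z_a)\quad\text{and}\quad(z_L,\dots,z_{a+\ell})$$
is pointwise at most four times the law of two independent unconditioned walks started at the ports.

Generate those two walks one step at a time. If our positions are generated in the same step, their tags differ. If not, the later one equals the one already known with probability at most $2/d$. This proves the bound $8/d$.

The failure probability is thus at most $\frac12(4mL)^2\cdot8/d\le1/2$. ∎

**Corollary 5** *Let $(\mathcal R_n)$ be manageable and fix $0<\delta<1$. Define $q$ and $A$ as in Theorem 3. There are $\eta>0$ and a polynomial $p$ with the following property. If $n$ is sufficiently large and $\mathcal R_n$ has a $q/(12A^4)$-dense menu, then satisfiability of formulas of length at most $n^\eta$ is decided by a circuit of size $p(n)$.*

**Proof:** Supply the menu and the set $V$ as advice. The menu has at most $n^2$ tickets, so the advice has polynomial length.

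Let $G$ have maximum degree at most 3 and at most $n^{\delta/3}$ vertices. Theorem 4 applies. The conditioned walks can be sampled from the powers of $Q$ in polynomial time, using fair coins, accurately enough to leave success probability at least $1/3$. After a successful run, bid 1 on the combinations of the selected tickets. These tickets form a menu, so by Observation 2(i) the optimal revenue is $\alpha(G^L)$. Equation (9) then gives $\alpha(G)$.

Failure is detected in step 4, and there are at most $2^{n^2}$ input graphs. By a union bound, some list of $O(n^2)$ coin sequences contains a successful one for every graph. Add this list to the advice.

Finally, independent set is NP-complete on graphs of maximum degree 3 [6]. Composing with a polynomial reduction from satisfiability (see [5]) proves the statement. ∎

## 7 Counting the Outcomes

It remains to combine the different sizes of combinations.

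**Theorem 6** *Assume (H). Let $(\mathcal R_n)$ be manageable and let $\varepsilon>0$. For all sufficiently large $n$:*

*(a) $|\mathcal R_n|\le P(n)\exp(n^{0.99})$.*

*(b) For every $K\ge0$, at most $n^{K+\varepsilon n}$ outcomes of $\mathcal R_n$ have at most $K$ packages.*

*If only NP $\not\subseteq$ P/poly is assumed, then (a) and (b) hold for infinitely many $n$.*

**Proof:** Apply Corollary 5 with $\delta_0=\min(1/95,\varepsilon/16)$. Under (H), the dense menu described there exists for only finitely many $n$. Under NP $\not\subseteq$ P/poly, it fails to exist for infinitely many $n$. Fix a large $n$ for which it does not exist. Then it does not exist for any larger $\delta$ either. Let $\delta\in\{\delta_0,1/95\}$ and $q=\lceil n^\delta\rceil$.

Divide the sizes from 3 to $n$ into $c\le\log_2n$ classes $[s_i,2s_i)$, where $s_i=3\cdot2^i$ and $i\ge0$. The **profile** of an outcome lists the number $k_i$ of its combinations in each class. There are at most $n^c$ profiles. Fix one that occurs, and put
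$$K'=\sum_ik_i,\qquad j=\sum_ik_is_i,\qquad\text{so that }3K'\le j\le n.$$

Let $\mathcal S_i$ consist of the class-$i$ parts of the outcomes with this profile. A menu for $\mathcal S_i$ is also a menu for $\mathcal R_n$. If $k_is_i\ge n/q$, Theorem 3 therefore gives $|\mathcal S_i|\le n^{k_i}q^{15k_is_i}$. Otherwise $|\mathcal S_i|\le n^{2k_is_i}\le n^{2n/q}$. So, for this profile, the combinations of size at least three can be chosen in at most
$$n^{2cn/q}\,n^{K'}q^{15j}\tag{11}$$
ways. The first factor and the number of profiles together contribute at most
$$Y:=n^{c+2cn/q}=\exp\big(O(n^{1-\delta}\ln^2n)\big).$$

(a) Take $\delta=1/95$. At most $n-j$ assets remain for singletons and pairs, so there are at most $P(n-j)$ completions. By Observation 1,
$$n^{K'}q^{15j}P(n-j)\le P(n)\Big(n^{1/3}q^{15}\sqrt{e/n}\Big)^j\le P(n),$$
because $1/3+15/95<1/2$. Hence $|\mathcal R_n|\le Y\,P(n)$. Since $1-1/95<0.99$, we have $Y\le\exp(n^{0.99})$.

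(b) Take $\delta=\delta_0$. To specify a completion, state for each asset whether it is sold alone, is the first member of a pair, or is neither. Then name the partners of the at most $K-K'$ first members. This gives at most $3^nn^{K-K'}$ completions. By (11), the number of outcomes is at most
$$Y\,3^nq^{15n}n^K\le n^{K+\varepsilon n}.\qquad ∎$$

Example A shows that $n^{0.99}$ in (a) cannot be replaced by any fixed multiple of $\sqrt n$. Example B, with $b=2$, matches (b) up to the factor $n^{o(n)}$ for every $K\le n/2$. We also obtain the cost of insisting on larger packages.

**Corollary 7** *Assume (H) and fix an integer $b\ge2$. A manageable auction in which every package has at least $b$ assets has at most $n^{n/b+o(n)}$ outcomes. Some manageable auction of this kind has $n^{n/b-o(n)}$ outcomes.*

**Proof:** Use Theorem 6(b) and Example B with $K=\lfloor n/b\rfloor$. ∎

## 8 Concluding Remarks

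Rothkopf, Pekeč and Harstad stressed that the number of allowed combinations is a poor guide to manageability. The number of outcomes behaves differently. Under (H), too many outcomes force intractability whatever the structure, and their pair auction is within a factor $e^{o(n)}$ of the limit. Larger combinations and side constraints may let a designer choose more useful outcomes, but they cannot supply exponentially more of them.

Counting outcomes does not measure economic value, and our bounds do not cover auctions that accept approximately optimal revenue. Two mathematical questions also remain open. The first is the correct error exponent in Theorem 6(a), which lies between $1/2$ and $0.99$. The second is whether a form of the theorem follows from P $\ne$ NP when the allowed combinations can be recognized efficiently. Our proof needs circuits because it establishes that a dense menu exists without finding one.

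## References

[1] Adleman, L., "Two Theorems on Random Polynomial Time," *Proc. 19th FOCS* (1978), pp. 75-83.

[2] Conitzer, V., J. Derryberry and T. Sandholm, "Combinatorial Auctions with Structured Item Graphs," *Proc. AAAI* (2004).

[3] Daniely, A., M. Schapira and G. Shahaf, "Inapproximability of Truthful Mechanisms via Generalizations of the VC Dimension," *Proc. 47th STOC* (2015); arXiv:1412.6265.

[4] Deineko, V. G. and G. J. Woeginger, "A Study of Exponential Neighborhoods for the Travelling Salesman Problem and for the Quadratic Assignment Problem," *Mathematical Programming* **87** (2000), pp. 519-542.

[5] Garey, M. R. and D. S. Johnson, *Computers and Intractability*, Freeman, 1979.

[6] Garey, M. R., D. S. Johnson and L. Stockmeyer, "Some Simplified NP-Complete Graph Problems," *Theoretical Computer Science* **1** (1976), pp. 237-267.

[7] Gottlob, G. and G. Greco, "Decomposing Combinatorial Auctions and Set Packing Problems," *Journal of the ACM* **60** (2013).

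[8] Gutin, G., "Exponential Neighbourhood Local Search for the Traveling Salesman Problem," *Computers & Operations Research* **26** (1999), pp. 313-320.

[9] Gutin, G. and A. Yeo, "Upper Bounds on ATSP Neighborhood Size," *Discrete Applied Mathematics* **129** (2003), pp. 533-538.

[10] Jerrum, M. and A. Sinclair, "Approximating the Permanent," *SIAM Journal on Computing* **18** (1989), pp. 1149-1178.

[11] Komlós, J. and E. Szemerédi, "Topological Cliques in Graphs II," *Combinatorics, Probability and Computing* **5** (1996), pp. 79-90.

[12] Levin, D. A. and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed., American Mathematical Society, 2017.

[13] Mossel, E., C. Papadimitriou, M. Schapira and Y. Singer, "VC v. VCG: Inapproximability of Combinatorial Auctions via Generalizations of the VC Dimension," arXiv:0905.1995 (2009).

[14] Poljak, S., "A Note on Stable Sets and Colorings of Graphs," *Commentationes Mathematicae Universitatis Carolinae* **15** (1974), pp. 307-309.

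[15] Qiu, F. V. and S. M. Weinberg, "Settling the Communication Complexity of VCG-based Mechanisms for all Approximation Guarantees," *Proc. 56th STOC* (2024); arXiv:2404.00831.

[16] Rothkopf, M. H., A. Pekeč and R. M. Harstad, "Computationally Manageable Combinatorial Auctions," DIMACS Technical Report 95-09 (1995). Journal version in *Management Science* **44** (1998), pp. 1131-1147. Theorem numbers refer to the report.

[17] Tennenholtz, M., "Tractable Combinatorial Auctions and b-Matching," *Artificial Intelligence* **140** (2002), pp. 231-243.
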